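\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathrm E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{center}
{\bf HOW MANY CRITICAL SYLVESTER BALLS, PORES AND PERSISTENCE BARS\\
CAN A PACKING OF EUCLIDEAN BALLS HAVE?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Let $m$ balls in $\R^n$ grow at the same speed. A subfamily acquires a common point at the optimal value of a generalized Sylvester problem, and these values govern the topology of the union. Fix $n\ge3$, let $m$ be large, and suppose that all but at most $\mu$ of the balls have the same radius. We prove that the largest possible number of persistence bars of degree $p<n$ has order
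$\min\{m^{p+1},\,m^{\lceil n/2\rceil}+\mu m^{\lfloor n/2\rfloor}\}$.
This order is attained by disjoint balls whose radii are arbitrarily close to one another. We also prove that the largest possible number of pores, that is, of locally largest empty balls, has order $m^{\lceil n/2\rceil}+\mu m^{\lfloor n/2\rfloor}$. This order is attained by disjoint balls with any two prescribed radii and, for $\mu=m-1$, with any prescribed pairwise distinct radii. In even dimensions, the orders for pores and for bars of degree at least $n/2$ exceed those for congruent balls, due to Edelsbrunner and Pach, by a factor of up to $m$.

\medskip\noindent{\bf Key words.} Generalized Sylvester problem, problem of Apollonius, largest empty ball, ball packing, persistent homology.}

\section{Introduction}

The \emph{Sylvester problem} is to enclose finitely many points in a smallest ball, and the \emph{problem of Apollonius} is to draw a circle touching three others. Nam, Hoang and An \cite{nha} joined the two. They looked for the smallest ball that encloses some given balls and meets some others. For three disks they described when the answer is an Apollonius disk and when fewer disks determine it.

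In a large family of balls, every subfamily has such a Sylvester ball. We call the subfamily \emph{critical} if each of its members is needed to determine that ball, while any further member would make the ball larger. Critical subfamilies of $n+1$ balls in $\R^n$ give Apollonius balls that are jammed between the given balls. These are \emph{pores} of the family, the local solutions of the largest empty ball problem. More generally, when balls in general position grow at the same speed, the critical subfamilies account for every change in the homology of their union. These changes are recorded in the \emph{barcode}; see \cite{be} for points and \cite{hks} for convex sets. We ask how many such events there can be.

For congruent balls, Edelsbrunner and Pach \cite{ep} showed that the order $m^{\lceil n/2\rceil}$ allowed by the Upper Bound Theorem is attained. Voronoi diagrams of that size had long been known. They did not settle the question, because a Voronoi vertex is a pore only if it lies inside the convex hull of its nearest centers. For unequal radii, Aurenhammer's lifting \cite{aur} bounds the size of the Voronoi diagram by $O(m^{\lfloor n/2\rfloor+1})$. Boissonnat and Karavelas \cite{bk} determined the complexity of one cell, and Karavelas and Tzanaki \cite{kt} that of the convex hull of balls with a fixed number of radii. At any one time, however, the union has total Betti number $O(m^{\lceil n/2\rceil})$, whatever the radii \cite{ep}. In even dimensions this leaves a gap of a factor $m$, and no single union of balls can close it.

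We close this gap. Fix $n\ge3$, let $m$ be large, suppose that all but at most $\mu$ radii are equal, and put
\[
W(m,\mu):=m^{\lceil n/2\rceil}+\mu\, m^{\lfloor n/2\rfloor}.
\]
The largest number of bars of degree $p<n$ has order $\min\{m^{p+1},W(m,\mu)\}$. So does the largest number of critical subfamilies of size $p+1\le n+1$. Both orders are attained by disjoint balls with radii in an arbitrarily short interval $[1,1+\eta]$ (Theorems \ref{upper} and \ref{main}). The largest number of pores has order $W(m,\mu)$. This remains true for disjoint balls whose radii are prescribed in advance, with $\mu$ as small as the radii allow, provided that they take two values or are pairwise distinct (Theorem \ref{prescribed}). In the mixed setting of \cite{nha}, the order $m^{\lfloor n/2\rfloor+1}$ occurs even for disjoint unit balls (Corollary \ref{mixed}).

The upper bounds use standard arguments. The lower bounds in odd dimensions, and for $p<n/2$, follow from \cite{ep}. The new contribution is the set of constructions in even dimensions. They rest on an ellipse of Apollonius balls along which the same balls produce $m^{n/2}$ events again and again, at different times.

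Section 2 sets up the problem. Section 3 gives optimality conditions and the upper bounds. Section 4 contains the constructions.

\section{Preliminaries}

Throughout, $n\ge3$ is fixed and $0\le\mu\le m$. The constants in $O$, $\Omega$ and $\Theta$, and the meaning of ``large $m$'', depend only on $n$.

Following \cite{fg}, we use signed radii. A \emph{target} is a pair $(c_i,r_i)\in\R^n\times\R$. If $r_i\ge0$, the ball $\B(c_i;r_i)$ is to be met. If $r_i<0$, the ball $\B(c_i;|r_i|)$ is to be enclosed. In either case $\B(x;t)$ does what is required exactly when $f_i(x)\le t$, where
\[
f_i(x):=\|x-c_i\|-r_i .
\]
For $\sigma\subseteq\{1,\dots,m\}$, define
\begin{equation}\label{syl}
T(\sigma):=\min_{x\in\R^n}\max_{i\in\sigma}f_i(x),\qquad T(\emptyset):=-\infty .
\end{equation}
The value $T(\sigma)$ is monotone in $\sigma$ and continuous in the data. The targets form a \emph{packing} if $\|c_i-c_j\|>|r_i|+|r_j|$ for $i\ne j$. For a packing and $|\sigma|\ge2$, the number $T(\sigma)$ is positive and is the radius of the Sylvester ball of \cite{nha}.

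A nonempty set $\sigma$ is \emph{critical} if
\begin{equation}\label{crit}
T(\sigma\setminus\{i\})<T(\sigma)<T(\sigma\cup\{j\})\quad\text{for all }i\in\sigma,\ j\notin\sigma .
\end{equation}
We use the same word for other set functions in place of $T$. A \emph{pore} is a local maximizer of $F:=\min_i f_i$. The \emph{bars of degree $p$} are the intervals of positive length, counted with multiplicity, in the barcode of the groups $H_p(X_t;\mathbb Z/2)$, where
\[
X_t:=\{x\mid F(x)\le t\}=\bigcup_i\B(c_i;r_i+t),\qquad t\in\R .
\]
In this formula a ball of negative radius is empty.

We will use the following known results.

\begin{itemize}
\item[(F1)] The barcode of $(X_t)$ is that of the simplicial complexes $K_t:=\{\sigma\mid T(\sigma)\le t\}$. This is the functorial nerve theorem for closed convex sets \cite{bkrr}.
\item[(F2)] A sufficiently small change of the data does not decrease the number of bars of any degree. This follows from the stability theorem \cite{ceh}.
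\item[(F3)] Call a set $\sigma$ with $p+2$ elements \emph{apparent} if each of its facets $\sigma'$ with the largest value of $T$ satisfies $T(\sigma')<T(\sigma)<T(\sigma'\cup\{j\})$ for all $j\notin\sigma$. There are at least as many bars of degree $p$ as apparent sets with $p+2$ elements. Indeed, $\sigma$ and its last facet form an apparent pair, and hence a persistence pair \cite{bauer}.
\item[(F4)] A polytope of dimension at most $d$ with at most $m$ vertices has $O_d(m^{\lfloor d/2\rfloor})$ faces \cite{mcm}.
\item[(F5)] For $0\le p<n$ and large $m$, some union of $m$ congruent balls in $\R^n$ has $p$-th Betti number $\Omega(m^{\min\{p+1,\lceil n/2\rceil\}})$ \cite{ep}.
\end{itemize}

Critical and apparent sets are preserved if we add a constant to all signed radii, multiply all data by a positive number, or insert further targets sufficiently far away.

Finally, call a system $A\lambda=b$, $\lambda\ge0$ \emph{nondegenerate} if it has two properties. First, $A\lambda=0$ and $\lambda\ge0$ imply $\lambda=0$. Second, the columns in the support of any solution span the whole codomain of $A$. Write $\Lambda(\sigma)$ for the set of solutions supported in $\sigma$. A maximum over the empty set is $-\infty$.

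\begin{lemma}\label{cont}
Suppose that the system is nondegenerate and $A'\to A$. For $A'$ close to $A$, the system with matrix $A'$ is nondegenerate, and its set $\Lambda'(\sigma)$ is empty exactly when $\Lambda(\sigma)$ is. If these sets are nonempty, then $\Lambda'(\sigma)\to\Lambda(\sigma)$ in the Hausdorff metric.
\end{lemma}
\begin{proof}
The first property is open and keeps the solutions uniformly bounded. Thus solutions in $\Lambda'(\sigma)$ accumulate only in $\Lambda(\sigma)$. Along a convergent sequence, their supports eventually contain the support of the limit, so the second property is inherited. Conversely, by the second property, any $\lambda\in\Lambda(\sigma)$ can be corrected on its support by $O(\|A'-A\|)$ to give an element of $\Lambda'(\sigma)$.
\end{proof}

\section{Critical Sets of the Generalized Sylvester Problem}

\subsection{Optimality Conditions}

Part (1) below is a version, for signed radii, of the optimality condition in \cite{nha}.

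\begin{proposition}\label{opt}
{\rm(1)} For $\sigma\neq\emptyset$, problem \eqref{syl} has a unique solution $x(\sigma)$. A point $x$ is this solution if and only if $x\in\co\{c_i\mid i\in\sigma,\ f_i(x)=\max_{j\in\sigma}f_j(x)\}$.

{\rm(2)} A point $x$ is a pore if and only if it is interior to $\co\{c_i\mid f_i(x)=F(x)\}$. Every pore is a strict local maximizer.

{\rm(3)} If $\sigma$ is critical, then $f_i(x(\sigma))=T(\sigma)$ for $i\in\sigma$ and $f_j(x(\sigma))>T(\sigma)$ for $j\notin\sigma$. Distinct critical sets with $n+1$ elements give distinct pores $x(\sigma)$.
\end{proposition}
\begin{proof}
Note that $f_i(x+w)>f_i(x)$ whenever $w\ne0$ and $\langle w,x-c_i\rangle\ge0$.

(1) A minimizer exists by coercivity. If $x$ lies in the convex hull, then every $w\neq 0$ satisfies $\langle w,x-c_i\rangle\ge0$ for some active $i$, so $x$ is the unique minimizer. Otherwise a separating direction decreases all active functions.

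(2) If $x$ is not interior, some $w\ne0$ satisfies $\langle w,x-c_i\rangle\ge0$ for all active $i$, and $F$ increases in that direction. If $x$ is interior, there is $\delta>0$ such that every unit vector $w$ satisfies $\langle w,c_i-x\rangle\ge\delta$ for some active $i$. Then $F(x+sw)<F(x)$ for $0<s<2\delta$.

(3) Deleting an inactive index does not change $T(\sigma)$, by (1). Neither does adding an index $j$ with $f_j(x(\sigma))\le T(\sigma)$. This proves the first statement, which shows that $x(\sigma)$ determines $\sigma$. By (1) and \eqref{crit}, the point $x(\sigma)$ is not in the convex hull of any proper subfamily of the centers of $\sigma$. If $|\sigma|=n+1$, it is therefore interior to an $n$-simplex, and (2) applies.
\end{proof}

Call the targets \emph{generic} if $f_j(x(\sigma))\ne T(\sigma)$ whenever $\sigma\ne\emptyset$ and $j\notin\sigma$. The point $x(\sigma)$ and the number $T(\sigma)$ do not depend on $c_j$. By Fubini's theorem, for fixed radii almost every choice of centers is generic. The next lemma adapts an argument of Bauer and Edelsbrunner \cite{be}.

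\begin{lemma}\label{morse}
Let the targets be generic, and let $C_q$ be the number of critical sets with $q$ elements. There are at most $C_{p+1}$ bars of degree $p$, and at most $C_{p+2}$ of them are finite. Every pore equals $x(\sigma)$ for a critical set $\sigma$.
\end{lemma}
\begin{proof}
Divide the nonempty sets $\sigma$ into classes according to the pair $(x(\sigma),T(\sigma))$. For one such pair $(x,t)$, put $A:=\{i\mid f_i(x)=t\}$ and $B:=\{i\mid f_i(x)<t\}$. By genericity and Proposition \ref{opt}(1), its class is $\{\sigma\mid A\subseteq\sigma\subseteq A\cup B\}$.

Nested sets with the same value of $T$ lie in the same class, by uniqueness. Hence the chain complex of the pair $(K_t,K_{<t})$ is the direct sum of the complexes of the classes at level $t$. If $B\ne\emptyset$, the summand is a shifted augmented chain complex of a simplex, so it is acyclic. If $B=\emptyset$, the class is the single set $A$, which is critical.

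Summing over the values $t$ of $T$ gives $\sum_t\dim H_p(K_t,K_{<t})\le C_{p+1}$. The exact sequence of the pair now bounds the births in degree $p$ by $C_{p+1}$ and the deaths by $C_{p+2}$. By Proposition \ref{opt}, a pore $x$ gives a pair $(x,F(x))$ with $B=\emptyset$.
\end{proof}

\subsection{Upper Bounds and the Case of Equal Radii}

\begin{theorem}\label{upper}
Consider $m$ targets in $\R^n$, not necessarily disjoint, of which all but at most $\mu$ have the same signed radius. They have $O(W(m,\mu))$ pores. The number of critical sets with $p+1$ elements and the number of bars of degree $p$ are both $O(\min\{m^{p+1},W(m,\mu)\})$.
\end{theorem}
\begin{proof}
Bars survive a small generic perturbation of the centers by (F2). So does any finite set of pores, since pores are strict local maximizers. By Lemma \ref{morse}, it suffices to count critical sets. The bound $m^{p+1}$ is trivial.

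Call $j$ \emph{dominated} if $\|c_i-c_j\|\le r_i-r_j$ for some $i\ne j$. Then $f_i\le f_j$, so adding or deleting $i$ does not change $T$ on a set containing $j$. Thus critical sets contain no dominated index. As in \cite{aur}, consider the convex hull $P$ of the points
\[
\hat c_j:=(c_j,\ r_j,\ \|c_j\|^2-r_j^2)\in\R^{n+2},\qquad j\text{ not dominated}.
\]
Let $\sigma$ be critical, $x=x(\sigma)$ and $t=T(\sigma)$. The quantity $\|x-c_j\|^2-(t+r_j)^2$ is an affine function of $\hat c_j$ and vanishes for $j\in\sigma$. It is positive for undominated $j\notin\sigma$. Otherwise $f_j(x)>t$ would force $\|x-c_j\|\le-t-r_j$, and any $i\in\sigma$ would dominate $j$.

So $\sigma$ is exactly the set of indices on some face of $P$. By (F4), there are $O(m^{\lfloor n/2\rfloor+1})$ critical sets. This is the required bound for odd $n$.

Let $n$ be even. The points $\hat c_j$ with the common radius lie in a hyperplane, so $O(m^{n/2})$ critical sets use only that radius. For each remaining index $j$, the faces containing $\hat c_j$ have a common vertex. Its vertex figure has dimension at most $n+1$, so there are $O(m^{n/2})$ such faces. The total is $O((1+\mu)m^{n/2})$.
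\end{proof}

\begin{proposition}\label{equal}
Let $m$ be large and $0\le p\le n$. Some packing of $m$ unit balls has $\Omega(m^{\min\{p+1,\lceil n/2\rceil\}})$ critical sets with $p+1$ elements and, if $p<n$, that many bars of degree $p$. For any $m$ prescribed signed radii, some packing with these radii has $\Omega(m^{\lceil n/2\rceil})$ pores.
\end{proposition}
\begin{proof}
Take the centers from (F5), in degree $\min\{p,n-1\}$, with radius zero, and perturb them to be generic. Bars of positive degree are finite, so (F2) and Lemma \ref{morse} give the bars and critical sets. Now give the centers $\eps$ times the desired radii. For small $\eps$ this is a packing, and the bars and critical sets survive. Multiply the data by $1/\eps$, and use Proposition \ref{opt}(3) for the pores.
\end{proof}

\section{Constructions of Extremal Packings}

\subsection{A Second-Order Formula for the Sylvester Radius}

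We first compute $T$ for targets that are nearly tangent to one ball and whose centers nearly lie in a flat through its center.

\begin{lemma}\label{exp}
Let finitely many targets $(c_i,r_i)$, $i\in I$, a point $x$ and a number $t$ depend on $\eps>0$ and converge as $\eps\to0$. Let $L$ be a fixed subspace, and write $c_i-x=a_i^\eps+\eps b_i^\eps$ with $a_i^\eps\in L$ and $b_i^\eps\in L^\perp$. Suppose that
\[
a_i^\eps\to a_i,\qquad b_i^\eps\to b_i,\qquad t+r_i\to R_i>0,\qquad
\frac{\|x-c_i\|^2-(t+r_i)^2}{\eps^2}\to\alpha_i .
\]
Suppose also that the system $\sum\lambda_i=1$, $\sum\lambda_ia_i=0$, $\lambda\ge0$, with codomain $\R\times L$, is nondegenerate. Then for $\sigma\subseteq I$,
\begin{equation}\label{V}
\frac{T(\sigma)-t}{\eps^2}\longrightarrow
V(\sigma):=\max_{\lambda\in\Lambda(\sigma)}
\frac{\sum\lambda_i\alpha_i-\|\sum\lambda_ib_i\|^2}{2\sum\lambda_iR_i}.
\end{equation}
If $V(\sigma)>-\infty$ and $j$ is a further convergent target with $\lim(f_j(x)-t)>0$, then $\eps^{-2}(T(\sigma\cup\{j\})-t)\to+\infty$.
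\end{lemma}
\begin{proof}
Fix $\sigma\ne\emptyset$ and $s\in\R$, and let $\eps$ be small. Then $T(\sigma)\le t+\eps^2s$ exactly when
\[
Q^\eps:=\eps^{-2}\min_y\max_{i\in\sigma}\big(\|y-c_i\|^2-(t+\eps^2s+r_i)^2\big)\le0 .
\]
Write the maximum as one over probability vectors $\lambda$ on $\sigma$, and exchange it with the minimum by the minimax theorem. The minimum is attained at $y=\sum\lambda_ic_i$, which gives
\[
Q^\eps=\max_\lambda\Big(\sum\lambda_i(\alpha_i-2sR_i)-\Big\|\sum\lambda_ib_i\Big\|^2-\eps^{-2}\Big\|\sum\lambda_ia_i^\eps\Big\|^2\Big)+o(1).
\]
If $\Lambda(\sigma)=\emptyset$, then $Q^\eps\to-\infty$ for every $s$, and \eqref{V} follows.

Otherwise, Lemma \ref{cont} approximates each element of $\Lambda(\sigma)$ by probability vectors for which the last term vanishes. In particular $Q^\eps$ is bounded below, so its maximizers accumulate only in $\Lambda(\sigma)$. These two facts give
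\[
Q^\eps\to\max_{\lambda\in\Lambda(\sigma)}\Big(\sum\lambda_i(\alpha_i-2sR_i)-\Big\|\sum\lambda_ib_i\Big\|^2\Big).
\]
The limit is positive for $s<V(\sigma)$ and negative for $s>V(\sigma)$. This proves \eqref{V}.

For the last statement, consider the limiting targets. By Proposition \ref{opt}(1), $x$ is their unique solution for $\sigma$, and $T(\sigma)=t$. Hence $T(\sigma\cup\{j\})>t$ in the limit, and the claim follows by continuity.
\end{proof}

\subsection{An Ellipse of Apollonius Balls}

For the constructions let $n=2k$ with $k\ge2$. Write $\R^n=U_0\oplus U_1\oplus U_2$, an orthogonal sum with dimensions $2$, $k-1$ and $k-1$. In $U_0$ put
\[
e_\ph:=(\cos\ph,\sin\ph),\qquad e_\ph^\perp:=(-\sin\ph,\cos\ph),\qquad g:=(0,1).
\]
Let $v_1,\dots,v_k\in U_1$ be unit vectors forming a regular simplex. Up to a factor, their only linear relation is $\sum v_l=0$. Let $d_1,\dots,d_{k-1}$ be an orthonormal basis of $U_2$.

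Let $h>0$, $\tau:=\sqrt{1+h^2}$ and $|\gamma|<1$. For each $\ph$, there is a unique $\xi_\ph>0$ such that
\begin{equation}\label{ellipse}
t_\ph+\gamma\xi_\ph\sin\ph=\tau,\qquad\text{where }t_\ph:=\sqrt{\xi_\ph^2+h^2}.
\end{equation}
Indeed, the left side is convex in $\xi_\ph$, equals $h<\tau$ at zero, and tends to infinity. The points $x_\ph:=\xi_\ph e_\ph$ lie on an ellipse, and $(\xi_\ph,t_\ph)\to(1,\tau)$ as $\gamma\to0$.

Let $u\in U_1\oplus U_2$ be a unit vector, and let $r$ and $\alpha$ be small real numbers. Denote by $\mathcal T(u,r,\alpha)$ the target with signed radius $r$ and center
\[
c=\gamma r g+Su,\qquad S:=\sqrt{h^2+2\tau r+(1-\gamma^2)r^2+\alpha}.
\]

\begin{lemma}\label{power}
This target satisfies $\|x_\ph-c\|^2-(t_\ph+r)^2=\alpha$ for every $\ph$.
\end{lemma}
\begin{proof}
The left side equals $(\xi_\ph^2-t_\ph^2)-2r(t_\ph+\gamma\xi_\ph\sin\ph)-(1-\gamma^2)r^2+S^2$. Now use \eqref{ellipse}.
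\end{proof}

Thus all the balls $\B(x_\ph;t_\ph)$ are tangent to all the targets $\mathcal T(u,r,0)$. Moreover, the defect $\alpha$ is the same at every point of the ellipse. We will take one family of these \emph{inner} targets and complete it, at each of many angles $\ph$, by a single \emph{outer} target.

Our first two models share the following scheme. Let $I_1,\dots,I_k$ be disjoint finite index sets. For $i\in I_l$, choose $z_i,\alpha_i\in\R$ and $y_i\in U_2$, and take the inner target
\[
\mathcal T\Big(\frac{hv_l+\eps y_i}{\|hv_l+\eps y_i\|},\ \eps z_i,\ \eps^2\alpha_i\Big).
\]
As $\eps\to0$ with all other parameters fixed, its center is
\begin{equation}\label{center}
c_i=hv_l+\eps\Big(\gamma z_ig+\frac{\tau z_i}{h}v_l+y_i\Big)+o(\eps).
\end{equation}
Let $\Phi\subset(0,1)$ be a finite set of angles. For $\ph\in\Phi$, choose $z_\ph\in\R$ and take an outer target, indexed by $\ph$, with radius $\eps z_\ph$ and center $(\xi_\ph+t_\ph+\eps z_\ph)e_\ph$.

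Given weights $\pi_i$ and quantities $w_i$, we write $\E_lw:=\sum_{i\in I_l}\pi_iw_i$. Put
\[
M_\ph:=\frac{t_\ph}{k(\xi_\ph+t_\ph)},\qquad M:=\frac{\tau}{k(1+\tau)},
\]
so that $M_\ph\to M$ as $\gamma\to0$.

\begin{lemma}\label{cluster}
Fix $h$ and $\Phi$, and let $|\gamma|$ be sufficiently small in terms of them. Let $\ph\in\Phi$ and $\sigma=\{\ph\}\cup\sigma_1\cup\dots\cup\sigma_k$ with $\emptyset\ne\sigma_l\subseteq I_l$. As $\eps\to0$, the quotient $\eps^{-2}(T(\sigma)-t_\ph)$ tends to
\begin{equation}\label{Vc}
V(\sigma)=\frac1{2t_\ph}\max_\pi\Big(M_\ph\sum_l\E_l\alpha-M_\ph^2\Big\|\sum_l\E_lb\Big\|^2\Big),
\qquad b_i:=\gamma z_i\cos\ph\;e_\ph^\perp+y_i .
\end{equation}
Here $\pi$ is supported in $\bigcup_l\sigma_l$ and is a probability vector on each $\sigma_l$. The limit becomes $-\infty$ if $\ph$ or a whole set $\sigma_l$ is deleted. It becomes $+\infty$ if another outer target is added.
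\end{lemma}
\begin{proof}
Apply Lemma \ref{exp} at $(x_\ph,t_\ph)$, with $L=\R e_\ph\oplus U_1$, to the inner targets and the target $\ph$. For $i\in I_l$, Lemma \ref{power} and \eqref{center} give the stated $\alpha_i$ and $b_i$, and $a_i=hv_l-\xi_\ph e_\ph$. The outer target has $a_\ph=t_\ph e_\ph$, $b_\ph=0$ and $\alpha_\ph=0$. All the numbers $R_i$ equal $t_\ph$.

The $k+1$ distinct vectors $a_i$ form a simplex in $L$ with the origin in its interior. So the system is nondegenerate, and its solutions are the nonnegative vectors with mass $M_\ph$ on each $I_l$ and mass $1-kM_\ph$ on $\ph$. This gives \eqref{Vc} and the limit $-\infty$.

For $\ph'\ne\ph$ we have $\|(1+\tau)e_{\ph'}-e_\ph\|>\tau$. Hence $f_{\ph'}(x_\ph)>t_\ph$ at $\eps=0$ if $\gamma$ is small, which gives the limit $+\infty$.
\end{proof}

\subsection{Packings with Nearly Equal Radii}

\noindent{\bf Model I.} As in the construction of Edelsbrunner and Pach, which was inspired by that of Lenz, we use $k$ chains of balls that act in orthogonal directions. Here the radii vary along the first chain, and this lets all the chains be used again with each outer ball.

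\begin{theorem}\label{main}
Let $n\ge3$, $0\le p\le n$ and $\eta>0$. For large $m$ and $0\le\mu\le m$, there is a packing of $m$ balls in $\R^n$ with radii in $[1,1+\eta]$, all but at most $\mu$ of them equal to $1$, that has
\[
\Omega\big(\min\{m^{p+1},W(m,\mu)\}\big)
\]
critical sets with $p+1$ elements. It also has that many bars of degree $p$ if $p<n$, and that many pores if $p=n$. Thus all bounds in Theorem \ref{upper} have the best possible order in these ranges.
\end{theorem}
\begin{proof}
Proposition \ref{equal} settles the cases where $n$ is odd, $p<n/2$, or $\mu\le1$. So let $n=2k$, $k\le p\le 2k$ and $\mu\ge2$. Put
\[
N:=\lfloor m/(2k+1)\rfloor,\qquad N_1:=\min\{N,\lfloor\mu/2\rfloor\},\qquad N_2=\dots=N_k:=N .
\]
Then $N_1N^k=\Omega(W(m,\mu))$. Choose $h>0$ with $15Nh<\min\{\eta,1/4\}$.

\smallskip\noindent{\bf Step 1: the targets.} Label the elements of $I_l$ by the integers $3s$ and $3s+1$ for $0\le s<N_l$. Call $\{3s,3s+1\}$ a \emph{couple}. For the element with label $j$, take
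\[
(z,y,\alpha):=
\begin{cases}
(j,\ 0,\ M\gamma^2j^2),& l=1,\\
(0,\ jd_{l-1}/h,\ Mj^2/h^2),& l\ge2 .
\end{cases}
\]
Take $|\Phi|=N$ and $z_\ph=0$. The vectors $b_i$ from different sets $I_l$ are orthogonal, so \eqref{Vc} becomes
\[
V(\sigma)=\sum_{l=1}^k\omega_l\psi_l(\sigma_l),\qquad
\psi_l(\sigma_l):=\max_\pi\big(\kappa_l\E_lj^2-(\E_lj)^2\big),
\]
where
\[
\omega_1=\frac{M_\ph^2\gamma^2\cos^2\ph}{2t_\ph},\quad
\kappa_1=\frac{M}{M_\ph\cos^2\ph},\qquad
\omega_l=\frac{M_\ph^2}{2t_\ph h^2},\quad
\kappa_l=\frac M{M_\ph}\quad(l\ge2).
\]
If $\kappa_l$ were $1$, then $\psi_l(\sigma_l)$ would be the largest variance on $\sigma_l$, namely $(\diam\sigma_l)^2/4$. Choose first the angles and then $\gamma>0$ so small that Lemma \ref{cluster} applies and $9N^2|\kappa_l-1|\le0.01$ for all $l$ and all $\ph\in\Phi$. Then
\begin{equation}\label{psi}
\begin{gathered}
|\psi_l|\le0.01\ \text{on singletons},\qquad |\psi_l-0.25|\le0.01\ \text{on couples},\\
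\psi_l\ge0.99\ \text{on all other nonempty sets}.
\end{gathered}
\end{equation}
Also $\omega_l\ge4\omega_1>0$ for $l\ge2$. For small $\eps$, each of the finitely many strict inequalities between limits in Lemma \ref{cluster} holds for $T$ itself.

\smallskip\noindent{\bf Step 2: critical sets.} Take any $\ph\in\Phi$. Let $\sigma_1,\dots,\sigma_{p-k}$ be couples, and let the other $\sigma_l$ be singletons. By \eqref{psi} and Lemma \ref{cluster}, every deletion strictly lowers the limit and every addition strictly raises it. This gives at least $N_1N^k$ critical sets with $p+1$ elements. For $p=n$ they give distinct pores.

\smallskip\noindent{\bf Step 3: bars.} Let $p<n$. This time let $\sigma_1,\dots,\sigma_{p-k+1}$ be couples and the other $\sigma_l$ singletons, so that $|\sigma|=p+2$.

Deleting an element of $\sigma_1$ lowers $V$ by an amount between $0.23\,\omega_1$ and $0.27\,\omega_1$. Any other deletion lowers it by at least $0.92\,\omega_1$. Thus a facet $\sigma'$ with the largest value of $T$ arises by a deletion from $\sigma_1$. Restoring the deleted element raises $V$ by at most $0.27\,\omega_1$. Any other addition to $\sigma'$ raises the limit by at least $0.92\,\omega_1$. So $\sigma$ is apparent, and (F3) gives at least $N_1N^k$ bars of degree $p$.

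\smallskip\noindent{\bf Step 4: disjointness.} By \eqref{center}, for small $\eps$ any two centers are at least $\eps/(2h)$ apart. All radii lie in $[0,3N\eps]$, and at most $2N_1\le\mu$ of them are nonzero. Add $\eps/(5h)$ to all radii, and multiply the data by $5h/\eps$. The radii now lie in $[1,1+15Nh]$, and the centers are at least $5/2$ apart. By the choice of $h$, this is a packing with radii in $[1,1+\eta]$. It has at most $(2k+1)N\le m$ balls. Complete it with distant unit balls.
\end{proof}

\subsection{Packings with Prescribed Radii}

With only two radii there is no room for the graded chain of Model I. We replace it by a polytope that has a planar projection with many vertices on a parabola. The idea is related to the deformed products of Amenta and Ziegler \cite{az}. We need two additional features: the columns defining the polytope lie on a sphere, and one coordinate of the projection has coefficients $0$ and $1$.

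\begin{lemma}\label{sphere}
Let $k\ge2$, $N\ge2$ and $1\le N_1\le N$. There exist distinct unit vectors $u_i\in U_1\oplus U_2$, numbers $\beta_i\in\R$ and $\chi_i\in\{0,1\}$, and a vector $u_*\in U_1\oplus U_2$, with the following properties.

{\rm(1)} Exactly $2N_1$ indices have $\chi_i=1$, and $(2k-3)N$ have $\chi_i=0$.

{\rm(2)} The system $\sum\nu_i=1$, $\sum\nu_iu_i=u_*$, $\nu\ge0$ is nondegenerate.

{\rm(3)} With $\Lambda$ referring to this system, the function
\[
V_0(\sigma):=\max_{\nu\in\Lambda(\sigma)}\Big(\sum\nu_i\beta_i-\Big(\sum\nu_i\chi_i\Big)^2\Big)
\]
has at least $N_1N^{k-2}(N-1)$ critical sets with $2k$ elements.
\end{lemma}
\begin{proof}
{\bf Step 1: an auxiliary system.} Put $\theta:=1/(30N)$ and $N_l:=N$ for $l\ge2$. We define index sets $I_1,\dots,I_k$ and numbers $s_i,z_i$. Let $s$ run through the values $j/(2N)$ for $1\le j\le N_l$.

For $l<k$ and each $s$, the set $I_l$ contains a \emph{couple} of indices with $s_i=s$, whose numbers $z_i$ are the two roots of $z^2-\theta z=4+s$. These roots have opposite signs and satisfy $1<|z_i|<3$. For each $s$, the set $I_k$ contains one index with $s_i=s$ and $z_i=0$.

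Put $q_i:=s_i+\theta z_i$. Then $|q_i|<1$, and $z_i^2=q_i+4$ on $I_1$. Consider the system
\begin{equation}\label{aux}
\pi\ge0,\qquad \E_l1=1\quad(1\le l\le k),\qquad \E_lz=\E_{l+1}q\quad(1\le l<k).
\end{equation}
A solution has $|\E_lz|<1$. Its support therefore contains an index of $I_k$ and, for each $l<k$, two indices of $I_l$ whose $z_i$ have opposite signs. These $2k-1$ columns are independent: a solution of the homogeneous system on them vanishes on $I_k$, then on $I_{k-1}$, and so on. Hence \eqref{aux} is nondegenerate.

\smallskip\noindent{\bf Step 2: its critical sets.} For $i\in I_l$ put $H_i:=\theta^{2l-2}(s_i^2+2\theta s_iz_i)$, and let
\[
G(\pi):=\sum\pi_iH_i-(\E_1q)^2 .
\]
On solutions of \eqref{aux},
\[
(\E_lq)^2=(\E_ls)^2+2\theta\,\E_ls\,\E_lz+\theta^2(\E_{l+1}q)^2,
\]
where the last term is absent for $l=k$. Iterating this identity gives $G=\sum_l\theta^{2l-2}\Gamma_l$, with
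\[
\Gamma_l:=\sum_{\{i,j\}\subseteq I_l}\pi_i\pi_j(s_i-s_j)\big(s_i-s_j+2\theta(z_i-z_j)\big).
\]
We have $2\theta|z_i-z_j|<1/(2N)$. So $\Gamma_l\ge0$, with equality exactly when $s$ is constant on the support of $\pi$ in $I_l$. The term $\Gamma_k$ is the variance of $s$ on $I_k$.

Let $\sigma$ consist of one couple from each $I_l$ with $l<k$, and two consecutive indices of $I_k$. There are $N_1N^{k-2}(N-1)$ such sets. Every probability vector on $I_k$ extends uniquely to a solution of \eqref{aux} on the chosen couples, by solving for $l=k-1,\dots,1$. The weights on the couples are positive. The maximum of $G$ over solutions supported in $\sigma$ is therefore $\theta^{2k-2}/(16N^2)$.

Deleting an index leaves either no solution or the maximum $0$. Adding an index of $I_k$ allows a larger variance. Suppose that we add $j\in I_l$ with $l<k$. Keep the optimal weights on $I_{l+1},\dots,I_k$, give $j$ a small positive weight, and solve for the weights on the couples in $I_l,\dots,I_1$. Then $\Gamma_k$ is unchanged and $\Gamma_l>0$. Thus $\sigma$ is critical for the maximum of $G$.

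\smallskip\noindent{\bf Step 3: placing the columns on a sphere.} Let $\delta>0$ be small. In this step the error terms may depend on $N$. Put $p_1:=\delta$, $p_l:=(1-\delta)/(k-1)$ for $l\ge2$, and $d_0=d_k:=0$. For $i\in I_l$, define
\[
y_i:=\frac{\delta^2}{p_l}(z_id_l-q_id_{l-1}),\qquad
\ell_i:=\sqrt{1+\|y_i\|^2},\qquad u_i:=\frac{v_l+y_i}{\ell_i}.
\]
These are distinct unit vectors. Put $u_*:=\sum p_lv_l$, and let $\chi$ be the indicator of $I_1$. Then (1) holds.

Substitute $\nu_i=p_l\ell_i\pi_i$. The equation $\sum\nu_iu_i=u_*$ says that $\E_lz=\E_{l+1}q$ for $l<k$, and that $p_l(1-\E_l1)$ has the same value $\zeta$ for all $l$. The equation $\sum\nu_i=1$ then says that
\[
\zeta=\frac1k\sum_lp_l\,\E_l(\ell-1).
\]
So the system in (2) is equivalent to \eqref{aux} with $\E_l1=1$ replaced by $\E_l1+\zeta/p_l=1$, where $\zeta$ is this linear function of $\pi$.

We have $\ell_i-1=\delta^2z_i^2/2+O(\delta^4)$ on $I_1$, and $\ell_i-1=O(\delta^4)$ elsewhere. The new matrix therefore differs from that of \eqref{aux} by $O(\delta^2)$, and Lemma \ref{cont} gives (2). On the solutions, which are uniformly bounded,
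\[
\zeta=\frac{\delta^3}{2k}\E_1z^2+O(\delta^4),\qquad
\sum\nu_i\chi_i=\delta-\zeta+\delta\,\E_1(\ell-1)=\bar\nu+C\delta^3\,\E_1q+O(\delta^4),
\]
where $C:=(k-1)/(2k)>0$ and $\bar\nu:=\delta+4C\delta^3$. For $i\in I_l$, define
\[
\beta_i:=2\bar\nu\chi_i-\bar\nu^2+\frac{C^2\delta^6H_i}{p_l\ell_i}.
\]
Then
\[
\sum\nu_i\beta_i-\Big(\sum\nu_i\chi_i\Big)^2
=C^2\delta^6\sum\pi_iH_i-\Big(\sum\nu_i\chi_i-\bar\nu\Big)^2
=C^2\delta^6\big(G(\pi)+O(\delta)\big).
\]
By Lemma \ref{cont}, the function $V_0/(C^2\delta^6)$ converges to the set function of Step 2. This proves (3) for small $\delta$.
\end{proof}

\begin{theorem}\label{prescribed}
Let $n\ge3$ and let $m$ be large. Suppose that $m$ signed radii are prescribed, and that they either are pairwise distinct or take exactly two values. Let $m-\mu$ be the largest multiplicity of a value. Then the largest number of pores of a packing in $\R^n$ with these signed radii is $\Theta(W(m,\mu))$. The constants do not depend on the radii.
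\end{theorem}
\begin{proof}
By Theorem \ref{upper} and Proposition \ref{equal}, only the lower bound for $n=2k$ and $\mu\ge2$ remains. By Proposition \ref{opt}(3), it suffices to produce $\Omega(\mu m^k)$ critical sets with $n+1$ elements. Targets that are not used below are placed far away.

\smallskip\noindent{\bf Model II: pairwise distinct radii.} Put $N:=\lfloor m/(k+1)\rfloor$. Use the scheme of Lemma \ref{cluster} with $|I_l|=|\Phi|=N$, and let the numbers $z_i$ and $z_\ph$ be different members of the prescribed list. Choose $h$ so small that $|z_i-z_j|/h>|z_i|+|z_j|$ for $i\ne j$.

Take a regular simplex $w_1,\dots,w_k$ in $U_2$ with $\|w_l\|^2=k-1$ and $\langle w_l,w_{l'}\rangle=-1$ for $l\ne l'$. For $i\in I_l$, put
\[
y_i:=\gamma z_iw_l,\qquad \alpha_i:=kM\gamma^2z_i^2 .
\]
The vectors $e_\ph^\perp+w_l$ are orthogonal and have squared length $k$. By \eqref{Vc}, as $\ph,\gamma\to0$ with $\gamma\neq0$,
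\[
\frac{V(\sigma)}{\gamma^2}\longrightarrow\frac{kM^2}{8\tau}\sum_l\big(\diam\{z_i\mid i\in\sigma_l\}\big)^2 .
\]
Choose the angles, then $\gamma>0$, and then $\eps$ small. Every $\sigma$ for which each $\sigma_l$ consists of two consecutive values in $I_l$ is then critical. There are $N(N-1)^k$ such sets. By \eqref{center} and the choice of $h$, the targets form a packing. Multiplying the data by $1/\eps$ gives the prescribed radii.

\smallskip\noindent{\bf Model III: two radii.} Let $\mu\le m/2$ of the radii equal $r'$, and let the others equal $r$. Apply Lemma \ref{sphere} with $N:=\lfloor m/(4k)\rfloor$ and $N_1:=\min\{N,\lfloor\mu/2\rfloor\}$. Put
\[
\kappa:=\sqrt{\frac{2}{1+\|u_*\|^2}},\qquad D:=\frac{\kappa}{1+\kappa}.
\]
Let $\rho\ne0$ be small and have the sign of $r'-r$. Use the ellipse \eqref{ellipse} with $h=1$ and $\gamma=\eps/\rho$, so that $(x_\ph,t_\ph)\to(e_\ph,\sqrt2)$ as $\eps\to0$. The inner targets are
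\[
\mathcal T(u_i,\ \rho\chi_i,\ \eps^2D\beta_i).
\]
For each of $N$ distinct angles $\ph\in(0,1)$, take an outer target with radius $0$ and center
\[
x_\ph+t_\ph\frac{e_\ph-u_*}{\|e_\ph-u_*\|}.
\]
There are $2N_1\le\mu$ targets of radius $\rho$, and $(2k-2)N\le m-\mu$ of radius $0$.

Fix $\rho$ and $\ph$, and take $L=\R e_\ph\oplus U_1\oplus U_2$. By Lemma \ref{power}, the limits in Lemma \ref{exp} at $(x_\ph,t_\ph)$ are
\begin{gather*}
a_i=\sqrt{1+(2\sqrt2\rho+\rho^2)\chi_i}\;u_i-e_\ph,\qquad
b_i=\chi_i\cos\ph\;e_\ph^\perp,\qquad \alpha_i=D\beta_i,\qquad R_i=\sqrt2+\rho\chi_i,\\
a_\ph=\kappa(e_\ph-u_*),\qquad b_\ph=0,\qquad\alpha_\ph=0,\qquad R_\ph=\sqrt2 .
\end{gather*}
After a rotation of $U_0$ that takes $e_\ph$ to $e_0$, the space $L$ is fixed and these data are continuous in $(\rho,\ph)$ at $(0,0)$.

At $(0,0)$, the solutions of the system in Lemma \ref{exp} give weight $1-D$ to the outer target and weights $D\nu_i$ to the inner targets, where $\nu$ solves the system in Lemma \ref{sphere}(2). The inner columns in the support span a hyperplane of $\R\times L$, and the outer column lies outside it. So the system is nondegenerate. Moreover, at $(0,0)$ every set $\sigma$ of inner indices satisfies
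\[
V(\sigma)=-\infty,\qquad V(\sigma\cup\{\ph\})=\frac{D^2}{2\sqrt2}\,V_0(\sigma).
\]
By Lemma \ref{cont}, there is a neighborhood of $(0,0)$ in which the system stays nondegenerate and $\sigma\cup\{\ph\}$ is critical for $V$ whenever $\sigma$ is critical for $V_0$. Fix the $N$ angles so small that $(\rho,\ph)$ lies in this neighborhood for all small $\rho$.

The other outer targets do not interfere. As $\eps\to0$, the squared distance from $x_\ph$ to the center of the target $\ph'\neq\ph$ tends to
\[
\|(1+\kappa)e_{\ph'}-e_\ph\|^2+\kappa^2\|u_*\|^2>\kappa^2(1+\|u_*\|^2)=2 .
\]
Thus, for each small $\rho\ne0$ and all sufficiently small $\eps$, Lemma \ref{exp} gives $N_1N^{k-1}(N-1)=\Omega(\mu m^k)$ critical sets with $n+1$ elements.

As first $\eps\to0$ and then $\rho\to0$, the centers tend to the distinct points $u_i$ and $(1+\kappa)e_\ph-\kappa u_*$. Their mutual distances therefore stay bounded away from zero. Multiply the data by $(r'-r)/\rho$, and add $r$ to all signed radii. The radii become $r$ and $r'$, and for small $|\rho|$ the targets form a packing.
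\end{proof}

Taking the signed radii $1$ and $-1$ shows the effect of combining the two kinds of constraints in \cite{nha}.

\begin{corollary}\label{mixed}
Let $n\ge4$ be even and let $m$ be large. Consider packings of $m$ unit balls in $\R^n$. If all the balls are to be met, or all are to be enclosed, the largest number of pores is $\Theta(m^{n/2})$. If $\lfloor m/2\rfloor$ are to be enclosed and the others are to be met, it is $\Theta(m^{n/2+1})$.
\end{corollary}

\section{Concluding Remarks}

We have determined, for every fixed $n\ge3$, the largest order of the number of critical sets, pores and bars of a family of balls. A simplicial filtration has at least as many simplices as bars. So in even dimensions $n\ge4$, any simplicial filtration with the correct barcode may need $\Omega(m^{n/2+1})$ simplices, even for disjoint and nearly congruent balls.

The constructions also apply to the Sylvester problem with outliers, which asks for the smallest ball meeting at least $q$ of the given balls. By Proposition \ref{opt}, each critical set with $q$ elements gives a strict local solution. For even $n\ge4$ and $n/2<q\le n+1$, that problem can therefore have $\Omega(m^{n/2+1})$ strict local solutions.

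Several questions remain. Theorem \ref{prescribed} does not cover arbitrary lists of radii, such as $\sqrt m$ values with multiplicity $\sqrt m$ each. For even $n\ge4$, we do not know whether a packing with two radii can have $\Omega(m^{n/2+1})$ bars of degree $n/2$. Finally, our bars are very short, and we make no claim about the number of long bars.

\end{document}
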